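# Order-optimal Quantization Density for Data-driven Stabilization of Single-input Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Designs based on quadratic Lyapunov functions need a quantization density above the Elia–Mitter bound, however accurate the data are. In this paper, we study the coarsest input quantizer for an unstable, stabilizable single-input system with a known input matrix, when the state feedback and the common Lyapunov function are arbitrary. If the data locate the state matrix in a ball of small radius $\varepsilon$, we prove that the least number of levels per unit of logarithmic scale is of order $M/\ln(1/\varepsilon)$. Here $M$ is the Mahler measure, and the implied constants depend only on the state dimension. For logarithmic quantizers, we prove that the ratio $\rho$ of consecutive levels must be at least a power of $\varepsilon$. Some power also suffices if the unstable eigenvalues are simple and no eigenvalue lies on the unit circle. For sufficiently fast sampling of a plant without imaginary-axis poles, the coarsest ratio is of order exactly $\varepsilon$.

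## 1 Introduction

A basic question in quantized control is how few input values are needed to stabilize a linear system. Elia and Mitter (2001) answered it for quadratic stabilization of a known single-input system. The coarsest quantizer has levels $\pm\rho^i$ with $\rho=(M-1)/(M+1)$, where the Mahler measure $M$ is the product of the moduli of the unstable eigenvalues. For large $M$, this amounts to about $M$ levels per unit of logarithmic scale.

Zhao, Li and You (2022) asked the same question for a system known only through noisy data. They gave a semi-definite program (SDP) for the coarsest logarithmic quantizer that their linear matrix inequality (LMI) certifies for all systems consistent with the data. The LMI uses a linear gain and a common quadratic Lyapunov function, so the SDP stays above the Elia–Mitter bound even as the noise vanishes. This leaves open how much of the density is forced by the unknown dynamics, and how much by the form of the controller and its certificate.

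In this paper, we allow any state feedback and any common Lyapunov function. Let $d^*$ be the least number of levels per unit of logarithmic scale that stabilizes all state matrices within distance $\varepsilon$ of the true one. For every stabilizable single-input system with $M>1$ and all sufficiently small $\varepsilon$, we prove

$$
\frac{M}{5\ln(1/\varepsilon)}\le d^*\le \frac{C_nM}{\ln(1/\varepsilon)},
$$

where $C_n$ depends only on the state dimension $n$. Thus the Mahler measure still governs the density, but it is divided by the number of digits to which the data determine the model. The lower bound also holds for controllers with memory, provided that they must tolerate variation of the state matrix within the uncertainty set.

For logarithmic quantizers, we show that $\rho\ge(\varepsilon/C)^{1/m}$ is necessary, where $m=\max\{1,\lceil (M-3)/2\rceil\}$. Conversely, some $\rho\le\varepsilon^{\mu}$ with a fixed $\mu>0$ suffices if the unstable eigenvalues are simple and no eigenvalue lies on the unit circle. These exponents do not match in general. For sufficiently fast sampling of a plant without imaginary-axis poles, we close the gap and show that the coarsest ratio is of order $\varepsilon$.

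### 1.1 Related work

**Quantized control.** Fu and Xie (2005) related the Elia–Mitter bound to $\mathcal H_\infty$ control. Kang and Ishii (2015) and Su and Chesi (2018) studied the coarsest density for quadratic stabilization of uncertain plants, and Hayakawa et al. (2009) gave an adaptive design. For known plants, Fagnani and Zampieri (2003, 2004) showed that quantization cells can be traded for convergence time in practical stabilization. This is the closest precedent for our use of slow convergence to save levels. We require convergence to zero from every state and under uncertainty.

Data-rate theorems (Nair and Evans, 2004; Tatikonda and Mitter, 2004; Kostina et al., 2018), including those for uncertain plants (Okano and Ishii, 2014), count the symbols sent per step and let their meaning change over time. We count all values that the input can ever take. Our lower bound builds on the volume argument of that literature, which does not apply directly to an infinite input set.

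**Direct data-driven control.** Building on Willems et al. (2005), De Persis and Tesi (2020) computed stabilizing gains from trajectories. We use the description of the consistent systems due to van Waarde et al. (2022); see also Bisoffi et al. (2021). Quantization was introduced into this setting by Zhao, Li and You (2022). Miller et al. (2023) studied superstabilization under quantization, and Li and Yang (2026) treated quantized state measurements. Shakouri et al. (2026) showed, without quantization, that nonlinear dynamic feedback stabilizes any compact set of constant stabilizable systems. Controllers that exploit the constancy of the unknown matrix are not covered by our lower bounds.

## 2 Problem formulation

Consider the system

$$
x(k+1)=Ax(k)+Bu(k)+w(k), \tag{1}
$$

with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R$. The matrix $A$ is unknown and $B$ is known. Throughout, $(A,B)$ is stabilizable and $M=\prod\max\{1,|\lambda|\}>1$, where the product runs over the eigenvalues of $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal B(\hat A,\varepsilon)=\{\tilde A:\|\tilde A-\hat A\|\le\varepsilon\}$.

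A trajectory of length $T$ gives data matrices with $X_+=AX_-+BU+W$. The noise satisfies

$$
\Phi(W):=\Phi_{11}+\Phi_{12}W^\top+W\Phi_{12}^\top+W\Phi_{22}W^\top\ge0,\qquad \Phi_{22}<0 .
$$

Assume that $\operatorname{rank}X_-=n$, and let $X_U=X_+-BU$. Completing the square shows that the matrices consistent with the data form the set

$$
\Sigma=\{\tilde A:(\tilde A-\hat A)\Psi(\tilde A-\hat A)^\top\le\Theta\},
$$

where $\Psi=-X_-\Phi_{22}X_-^\top$, $\hat A=-(\Phi_{12}+X_U\Phi_{22})X_-^\top\Psi^{-1}$ and $\Theta=\Phi(X_U-\hat AX_-)$. Define

$$
\varepsilon_{\rm in}=\sqrt{\lambda_{\min}(\Theta)/\lambda_{\max}(\Psi)},\qquad
\varepsilon_{\rm out}=\sqrt{\lambda_{\max}(\Theta)/\lambda_{\min}(\Psi)} .
$$

Since $A\in\Sigma$, we have

$$
\mathcal B(\hat A,\varepsilon_{\rm in})\subset\Sigma\subset\mathcal B(\hat A,\varepsilon_{\rm out})\subset\mathcal B(A,2\varepsilon_{\rm out}). \tag{2}
$$

As in Zhao, Li and You (2022), the noise corrupts the data, and stability refers to the noise-free closed loop. Since the signal entering the quantizer may be any function of the state, only the set $\mathcal U\subset\mathbb R$ of quantization levels matters. We assume that $0\in\mathcal U$.

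**Definition 1.** The set $\mathcal U$ *stabilizes* a set $\Sigma$ of matrices if there are functions $\phi:\mathbb R^n\to\mathcal U$ and $V:\mathbb R^n\to\mathbb R$, and constants $c\ge1$ and $\gamma\in(0,1)$, such that

$$
\|x\|\le V(x)\le c\|x\|,\qquad V(\tilde Ax+B\phi(x))\le\gamma V(x)
$$

for all $x\in\mathbb R^n$ and $\tilde A\in\Sigma$.

We measure the size of $\mathcal U$ by its density

$$
d(\mathcal U)=\limsup_{s\to0}\frac{\#\{u\in\mathcal U:s\le|u|\le1\}}{\ln(1/s)} .
$$

The logarithmic set $\mathcal U_\rho=\{0\}\cup\{\pm\rho^i:i\in\mathbb Z\}$, with $0<\rho<1$, has the usual density $2/\ln(1/\rho)$. Let $d^*(\Sigma)$ be the infimum of $d(\mathcal U)$ over all stabilizing sets. Let $\rho^*(\Sigma)$ be the infimum of the ratios $\rho$ for which $\mathcal U_\rho$ is stabilizing. Our goal is to determine how these quantities depend on the accuracy of the data.

The following standard dynamic programming argument lets us work with controllers that have memory.

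**Lemma 2.** *The set $\mathcal U$ stabilizes $\Sigma$ if and only if there are a causal controller with values in $\mathcal U$ and constants $c$ and $\gamma\in(0,1)$ such that every solution of $x(k+1)=\tilde A(k)x(k)+Bu(k)$ with $\tilde A(k)\in\Sigma$ satisfies $\|x(k)\|\le c\gamma^k\|x(0)\|$.*

**Proof.** The "only if" statement is immediate. For the "if" statement, let $V(x)$ be the infimum, over causal controllers with values in $\mathcal U$, of $\sup_{\tilde A(\cdot),k}\gamma^{-k}\|x(k)\|$ with $x(0)=x$. Then $\|x\|\le V(x)\le c\|x\|$. For $x\ne0$, choose a controller whose cost is at most $\gamma^{-1/2}V(x)$, and let $\phi(x)$ be its first input. Put $\phi(0)=0$. The tail of this controller shows that $V(\tilde Ax+B\phi(x))\le\gamma^{1/2}V(x)$. ∎

For $\Sigma=\mathcal B(A,\varepsilon)$, the solutions in Lemma 2 are those of (1) with $\|w(k)\|\le\varepsilon\|x(k)\|$.

## 3 Necessary condition for quantized stabilization

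In this section, we show that the uncertainty can erase small inputs and defeat large ones. Only finitely many levels then remain useful, and a volume argument applies.

Let $r$ be the number of eigenvalues of $A$ with modulus greater than one. For $\hat A$ near $A$, the corresponding spectral projection gives a full row rank matrix $\Pi\in\mathbb R^{r\times n}$ and a matrix $F$ with $\Pi\hat A=F\Pi$. Both depend continuously on $\hat A$, and $b=\Pi B$ is nonzero by stabilizability. We choose coordinates and a compact neighborhood $\mathcal N$ of $A$ on which

$$
\|F^{-1}\|\le\theta<1,\qquad |\det F|\ge M'>\lceil M\rceil-1 .
$$

The variable $y=\Pi x$ obeys

$$
y(k+1)=Fy(k)+bu(k)+v(k).
$$

Let $\varepsilon\in(0,1]$. There is a constant $c_0\in(0,1]$ such that every $v(k)$ with $\|v(k)\|\le c_0\varepsilon\|y(k)\|$ is produced by some $\tilde A(k)\in\mathcal B(\hat A,\varepsilon)$. For these disturbances,

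$$
c_1|u(k)|\le\max\{\|y(k)\|,\|y(k+1)\|\},\qquad c_1=\frac{\|b\|}{\|F\|+2}. \tag{3}
$$

**Lemma 3.** *Let $1\le N<M$ and $Q\ge0$ be integers. There is $C>1$ such that the following holds for all $\hat A\in\mathcal N$, $\varepsilon\in(0,1]$ and $\ell>0$. Suppose that*

$$
\mathcal V=\{u\in\mathcal U:\varepsilon^2\ell/C\le|u|\le\ell\}
$$

*has at most $Q$ elements, and that at most $N-1$ of them have modulus in any one interval $[s,Cs/\varepsilon]$. Then no causal controller with values in $\mathcal U$ achieves $x(k)\to0$ for all $x(0)$ and all sequences $\tilde A(k)\in\mathcal B(\hat A,\varepsilon)$.*

**Proof.** Since $N<M'$, we can choose $P$ with $(P+1)^QN^P\le M'^P/2$. Put

$$
C_1=2P(Q+1)^P,\qquad c_2=\Big(\sum_{i=0}^P\|F^ib\|\Big)^{-1},\qquad \beta=\frac{c_0c_1\varepsilon\ell}{2C_1},
$$

and let $C$ be the maximum of $2C_1/(c_0^2c_1c_2)$ over $\mathcal N$. We construct disturbances that keep $\|y(k)\|>\beta$ forever.

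First, we count input words. Call a finite word $(a_j)$ over $\mathcal V\cup\{0\}$ *admissible* if

$$
|a_{j'}|\le (C/\varepsilon)|a_j|\quad\text{whenever } a_j\ne0\text{ and } j<j'<j+P .
$$

In an admissible word of length $P$, the numbers $m_j=\max_{j'\ge j}|a_{j'}|$ are nonincreasing and have at most $Q$ possible nonzero values. There are thus at most $(P+1)^Q$ sequences $(m_j)$. Given $m_j$, the letter $a_j$ is zero or has modulus in $[\varepsilon m_j/C,m_j]$, which leaves at most $N$ choices. Hence there are at most $M'^P/2$ admissible words of length $P$. Cutting into blocks, there are at most $(M'^P/2)^{\lfloor k/P\rfloor}(Q+1)^P$ of length $k$.

Let $\mathcal K$ be the set of all $y$ such that

$$
\Big\|F^ky+\sum_{j=0}^{k-1}F^{k-1-j}ba_j\Big\|\le\beta
$$

for some admissible word of some length $k\ge0$. Each word contributes at most $M'^{-k}$ times the volume of a ball of radius $\beta$. Summing over all words, the volume of $\mathcal K$ is at most $C_1$ times that volume. Therefore $\mathcal K$ contains no ball of radius $c_0c_1\varepsilon\ell$.

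Next, we choose $y(0)\notin\mathcal K$ and define the disturbance by two rules.

- If $\|y(k)\|\ge c_1\ell$, choose $v(k)$ so that $y(k+1)\notin\mathcal K$. We call this a restart.
- Otherwise, *erase* every input $u(j)$ with $k-P\le j\le k$ that was applied after the last restart (if any), is not yet erased, and satisfies $|u(j)|\le c_0c_2\varepsilon\|y(k)\|$. This is done by taking $v(k)=-\sum_jF^{k-j}bu(j)$, with the sum over these inputs.

Both rules respect $\|v(k)\|\le c_0\varepsilon\|y(k)\|$.

Suppose that $k$ is the first time with $\|y(k)\|\le\beta$. Let $k_0$ be the time immediately after the last restart before $k$, or zero if there was none. Then $y(k_0)\notin\mathcal K$, and so $k_0<k$. Let $a_j=0$ if $u(j)$ was erased before time $k$, and $a_j=u(j)$ otherwise. We have

$$
y(k)=F^{k-k_0}y(k_0)+\sum_{j=k_0}^{k-1}F^{k-1-j}ba_j .
$$

Since $\|y(j)\|<c_1\ell$ for $k_0\le j\le k$, inequality (3) gives $|a_j|\le\ell$. If $a_j\ne0$, then

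$$
|a_j|>c_0c_2\varepsilon\|y(i)\|\qquad\text{for } j\le i\le\min\{j+P,k\}.
$$

For $i<k$ this holds because $u(j)$ was not erased, and for $i=k$ it follows from $\|y(k)\|<\|y(j)\|$. Taking $i=j$ gives $|a_j|>c_0c_2\varepsilon\beta\ge\varepsilon^2\ell/C$, so $a_j\in\mathcal V$. Taking $i=j'$ and $i=j'+1$ and using (3) gives $|a_{j'}|\le(C/\varepsilon)|a_j|$ for $j<j'<\min\{j+P,k\}$. The word is therefore admissible, which contradicts $y(k_0)\notin\mathcal K$. ∎

**Theorem 4.** *There is $C>1$, depending only on $(A,B)$, such that whenever $\Sigma\supset\mathcal B(\hat A,\varepsilon)$ with $\hat A\in\mathcal N$ and $\varepsilon\in(0,1]$,*

$$
d^*(\Sigma)\ge\frac{\lceil M\rceil-1}{\ln(C/\varepsilon^2)},\qquad
\rho^*(\Sigma)\ge\Big(\frac{\varepsilon}{C}\Big)^{1/m},\qquad m=\max\Big\{1,\Big\lceil\frac{M-3}{2}\Big\rceil\Big\}.
$$

**Proof.** Apply Lemma 3 with $N=\lceil M\rceil-1$ and $Q=N-1$. For every $\ell$, a stabilizing set has at least $N$ levels with modulus in $[\varepsilon^2\ell/C,\ell]$. Summing over disjoint intervals proves the first bound.

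For the second bound, suppose first that $M>3$, so that $2m+1<M$. Apply Lemma 3 with $N=2m+1$ and $Q=4m$. If $\rho^m<\varepsilon/C$, each interval $[s,Cs/\varepsilon]$ contains at most $m$ powers of $\rho$, and two such intervals cover $[\varepsilon^2\ell/C,\ell]$. Hence $\mathcal U_\rho$ is not stabilizing.

Now suppose that $M\le3$. Let $\beta=c_0c_1\varepsilon$, and assume that

$$
\rho\|b\|\le(1/\theta-1)\beta. \tag{4}
$$

Choose $v(k)$ so that $\|y(k+1)\|=\|Fy(k)+bu(k)\|+c_0\varepsilon\|y(k)\|$, and suppose that $\|y(k)\|\ge\beta$. If $|u(k)|\le\rho$, then $\|y(k+1)\|\ge\beta/\theta-\rho\|b\|\ge\beta$. Otherwise $|u(k)|\ge1$, and (3) again gives $\|y(k+1)\|\ge\beta$. Thus (4) excludes stabilization. Taking the largest of the constants completes the proof. ∎

## 4 Sufficient condition for quantized stabilization

In this section, we match the order of the first bound in Theorem 4. We use a floating-point set $\bigcup_{g\in\mathbb Z}R^g\mathcal F$, whose base $R$ is a power of $1/\varepsilon$ and whose mantissa set $\mathcal F$ has of order $M$ elements. The wide gaps between levels are filled by timing: on an unstable mode, a large input applied later acts like a smaller input applied now.

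A change of coordinates alters $\varepsilon$ only by a constant factor. We may thus take

$$
A=\operatorname{diag}(A_1,\dots,A_q,A_c,A_s)
$$

and partition $B$ accordingly. The block $A_i$ has size $r_i$ and all its eigenvalues have modulus $\lambda_i$, where $\lambda_1>\dots>\lambda_q>1$. The eigenvalues of $A_c$ lie on the unit circle, and $A_s$ is stable. The pairs $(A_i,B_i)$ and $(A_c,B_c)$ are controllable.

We use the following recurrence property (Bohr, 1947). For finitely many real numbers $\beta_j$ and any tolerance, the set of $t\in\mathbb R$ for which every $t\beta_j$ is within that tolerance of an integer has bounded gaps. In particular, there are bases $R$, with bounded gaps in $\ln R$, and integers $p_i$ such that

$$
|\ln R-p_i\ln\lambda_i|\le1,\qquad i=1,\dots,q. \tag{5}
$$

All asymptotic notation refers to $R\to\infty$ and is uniform in time and in the initial state.

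At time $k$, the controller may *order a pulse* with amplitude $a$ and delay $\kappa$. This means that $a$ is added to $u(k+\kappa)$. On the blocks other than $A_s$, we use the predictor transformation of Artstein (1982),

$$
z(k)=x(k)+\sum A^{k-1-t}Ba,
$$

where the sum is over the pulses ordered before time $k$ and due at times $t\ge k$. It satisfies

$$
z(k+1)=Az(k)+w(k)+\sum_{\text{pulses ordered at }k}A^{-\kappa}Ba. \tag{6}
$$

We first decouple the blocks by giving them different ranges of delays. Fix an integer $D\ge3$, and put

$$
t_1=0,\quad t_{i+1}=t_i+Dp_i,\qquad \sigma_1=1,\quad\sigma_{i+1}=\sigma_i(\lambda_i/\lambda_{i+1})^{t_{i+1}}.
$$

**Lemma 5.** *There is $c>0$ with the following property. If a pulse has delay $\kappa\in[t_i+p_i,t_{i+1}-p_i]$ and amplitude $a=O(\sigma_i\lambda_i^\kappa\eta)$ for some $\eta>0$, then*

$$
a=O(R^{Dn}\eta),\qquad \|A_j^{-\kappa}B_ja\|=O(R^{-c}\sigma_j\eta)\quad\text{for } j\in\{1,\dots,q\}\setminus\{i\}.
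$$

*Moreover, $1\le\sigma_i=O(R^{Dn})$.*

**Proof.** Let $\psi_j(\kappa)=\ln(\sigma_j\lambda_j^\kappa)$. Then

$$
\psi_{j+1}(\kappa)-\psi_j(\kappa)=(t_{j+1}-\kappa)\ln(\lambda_j/\lambda_{j+1}).
$$

The first factor is at least $p_i$ for $j\ge i$, and at most $-p_i$ for $j<i$. Hence, for some $c>0$, we have $\psi_j(\kappa)-\psi_i(\kappa)\ge2c\ln R$ for all $j\ne i$. Since $\|A_j^{-\kappa}\|=O(\kappa^n\lambda_j^{-\kappa})$ and $\kappa=O(\ln R)$, the second estimate follows. The remaining upper bounds follow from

$$
\ln\sigma_i\le\psi_i(\kappa)\le\psi_i(t_{i+1})=\sum_{j\le i}Dp_j\ln\lambda_j\le Dn(\ln R+1).\qquad∎
$$

Next, we find coordinates in which each block is well conditioned over a long horizon, even if it is not diagonalizable. The proof combines Auerbach's maximal-determinant basis with an elementary form of Turán's inequality for exponential sums. Let $H=n2^{4n^2}$.

**Lemma 6.** *Let $G=A_i/\lambda_i$ and $p\ge r_i$. There are integers $\kappa_1,\dots,\kappa_{r_i}\in[0,p)$ such that $\Gamma=[G^{-\kappa_1}B_i\ \cdots\ G^{-\kappa_{r_i}}B_i]$ is invertible and $S=\Gamma^{-1}G\Gamma$ satisfies*

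$$
\|S^k\|_\infty\le H\qquad\text{for }|k|\le2p .
$$

*The norms of $\Gamma$ and $\Gamma^{-1}$ are bounded by a polynomial in $p$.*

**Proof.** Choose the $\kappa_j$ to maximize $|\det\Gamma|$. By controllability, the maximum is bounded below by a positive constant independent of $p$. The powers of $G$ grow polynomially, so the last claim follows.

Let $f(\kappa)=\Gamma^{-1}G^{-\kappa}B_i$. Cramer's rule gives $\|f(\kappa)\|_\infty\le1$ for $0\le\kappa<p$. Put $\nu=\lfloor p/r_i\rfloor\ge p/(2r_i)$. The Cayley–Hamilton theorem for $G^{\pm\nu}$ gives

$$
f(\kappa)=\sum_{j=1}^{r_i}c_j^\pm f(\kappa\pm j\nu),\qquad \sum_j|c_j^\pm|\le2^{r_i},
$$

because all eigenvalues of $G$ have modulus one. A bound on an interval of length at least $p$ thus extends by $\nu$ on both sides at the cost of a factor $2^{r_i}$. After $4r_i$ extensions, $\|f\|_\infty\le2^{4r_i^2}$ on $[-2p,3p)$. The columns of $S^k$ are the vectors $f(\kappa_j-k)$, which proves the bound. ∎

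Consider the auxiliary system

$$
y(k+1)=\lambda Sy(k)+a(k),\qquad y(k),a(k)\in\mathbb R^{r_i}, \tag{7}
$$

with $\lambda>1$, and put $N=\lceil3\lambda H^3\rceil+1$. A *rounding step* takes $a(k)$ to be an integer vector nearest to $-\lambda Sy(k)$. It moves the state into the cube $\mathcal Q=[-\frac12,\frac12]^{r_i}$. The next lemma shows that one extra input vector gives any prescribed finer accuracy. Its proof adapts the usual construction of a dense orbit for an expanding map.

**Lemma 7.** *For each $\delta\in(0,1)$ there is an integer $\tau(\delta)$, depending only on $\delta,\lambda$ and $n$, with the following property. If $\|S^k\|_\infty\le H$ for $|k|\le\tau(\delta)$, there is a vector $\alpha$ with $\|\alpha\|_\infty\le1$ such that (7) can be driven from zero to within $\ell_\infty$-distance $\delta$ of any point of $\mathcal Q$, in exactly $\tau(\delta)$ steps, with inputs in $\{0,\alpha\}+\{-N,\dots,N\}^{r_i}$.*

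**Proof.** Let $y_1,\dots,y_J$ be a $\delta/2$-net of $\mathcal Q$, with $J$ depending only on $\delta$ and $n$. Choose $\tau_0$ with $3H\lambda^{-\tau_0}\le\delta$, and put $\tau(\delta)=J\tau_0$. Let $y_j'\in\mathcal Q$ be the result of $\tau_0$ rounding steps from $y_j$. These steps use integer inputs bounded by $N$. Define backwards

$$
\alpha_J=y_J,\qquad \alpha_j=y_j+(\lambda S)^{-\tau_0}(\alpha_{j+1}-y_j').
$$

By induction, $\|\alpha_j-y_j\|_\infty\le\delta/2$ and $\|\alpha_j\|_\infty\le1$. The inputs that drive $y_j$ to $y_j'$ also drive $\alpha_j$ to $\alpha_{j+1}$. Take $\alpha=\alpha_1$. To end at $\alpha_j$, wait at zero, apply $\alpha$, and then apply the first $(j-1)\tau_0$ of these inputs. ∎

We can now construct the quantizer.

**Theorem 8.** *For all sufficiently small $\varepsilon>0$, there are a base $R$ and a finite set $\mathcal F\subset\mathbb R$ with*

$$
\ln R\ge\frac{\ln(1/\varepsilon)}{11n+7},\qquad \#\mathcal F\le2^{n+3}(252H^3)^nM,
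$$

*such that $\mathcal U=\bigcup_{g\in\mathbb Z}R^g\mathcal F$ stabilizes $\mathcal B(A,\varepsilon)$.*

**Proof.** Take $D=5$ and a large base satisfying (5). If $x(0)=0$, use zero inputs. Otherwise, define the slowly decreasing scale

$$
\eta(k)=R\|x(0)\|\,2^{-k/L},\qquad L=\lceil R^3\rceil. \tag{8}
$$

We assume for now that

$$
\|w(k)\|\le\eta(k)/R, \tag{9}
$$

and justify this in Step 5. The estimates for all blocks are proved together by induction on time.

*Step 1: inputs for one unstable block.* Fix $i$, and drop it from $\lambda_i,p_i,\sigma_i$. Take $G,\Gamma,S,\kappa_j$ from Lemma 6, and put $\zeta=\sigma^{-1}\Gamma^{-1}G^{t_i+p}z_i$.

For integers $g$ and $0\le s<2p$, ordering a vector $a\in\mathbb R^{r_i}$ *with parameters $(g,s)$* means ordering $r_i$ pulses. The pulse in channel $j$ has delay $t_i+p+\kappa_j+s$ and amplitude

$$
R^g\sigma\lambda^{t_i+p+\kappa_j}a_j. \tag{10}
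$$

We call $\xi=R^g\lambda^{-s}$ the step size. One vector is ordered at each time. We will ensure that $a=O(1)$ and that $\xi/\eta(k)$ stays between two positive constants. Then (6) gives

$$
\zeta(k+1)=\lambda S\zeta(k)+\xi S^{-s}a+o(\eta(k)). \tag{11}
$$

Indeed, the other unstable blocks contribute $O(R^{-c}\sigma\eta)$ to $z_i$ by Lemma 5. The disturbance and the pulses of Step 4 contribute $O(\eta/R)$. The norm of $\Gamma^{-1}G^{t_i+p}$ is bounded by a power of $\ln R$.

*Step 2: a schedule without collisions.* Put

$$
\delta_1=1/(3\lambda),\quad\tau_1=\tau(\delta_1),\qquad\delta_2=\lambda^{-\tau_1},\quad\tau_2=\tau(\delta_2).
$$

These numbers do not depend on $R$, so we may assume $p>\max\{\tau_1,\tau_2\}$.

Divide time into frames $[lp,(l+1)p)$. Each frame has a *setting* $(g,\omega)$, where $g\in\mathbb Z$ and $\omega\in\{0\}\cup\{\tau_1,\dots,p-1\}$. Its first $p-\omega$ steps use the parameters $(g,p+\omega)$, and its last $\omega$ steps use $(g-1,\omega)$. Whatever the setting, $k\mapsto k+s$ maps frame $l$ bijectively onto frame $l+1$. Hence two pulses in the same channel are never due at the same time.

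Define the size of a setting as $R^{g-1-\omega/p}$. By (5), both of its step sizes are within a factor $e^2$ of its size. In frame $l$, use the setting of smallest size that is at least $\eta(lp)$. Consecutive sizes have ratios between $R^{1/p}$ and $R^{\tau_1/p}$, and $R^{1/p}\to\lambda$. Also, $\eta$ changes by a factor $1-o(1)$ over a frame. Thus $\xi/\eta$ stays between two positive constants, and each frame uses either the previous setting or the next smaller one. The entire schedule is known at time zero.

By (5), the ratio $\xi(k+1)/\xi(k)$ is at least $1/e$ unless the setting changes. At a change, it has the following lower bounds.

| Change of setting | Lower bound on the ratio |
|---|---|
| $(g,\omega)\to(g,\omega+1)$, with $\omega\ge\tau_1$ | $1/(e\lambda)\ge\delta_1$ |
| $(g,p-1)\to(g-1,0)$ | $1/\lambda\ge\delta_1$ |
| $(g,0)\to(g,\tau_1)$ | $\delta_2$ |

*Step 3: feedback for the unstable block.* While the parameters are fixed, $y=S^s\zeta/\xi$ obeys (7) with an error $o(1)$. Suppose that

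$$
\|\zeta(k)\|_\infty\le3H\xi(k). \tag{12}
$$

This holds initially, since $\zeta(0)=o(\eta(0))$. Then $\|\lambda Sy\|_\infty\le3\lambda H^3$, so a rounding step uses integers bounded by $N$. It leaves $\|y\|_\infty\le\frac12+o(1)\le1$, and hence $\|\zeta(k+1)\|_\infty\le H\xi(k)$. This preserves (12) if the setting does not change.

Before a change of setting, we modify the end of the frame. Let $(\delta,\tau)=(\delta_1,\tau_1)$ if $\omega\ne0$, and $(\delta,\tau)=(\delta_2,\tau_2)$ if $\omega=0$. The parameters are constant during the last $\tau$ steps. At the start of these steps, compute the rounding inputs for the error-free system (7). They lead to some $\bar y\in\mathcal Q$. Add to them the inputs from Lemma 7 that approach $-\bar y$, and order the sums.

Since $\tau$ does not depend on $R$, the frame ends with $\|y\|_\infty\le\delta+o(1)\le2\delta$. Thus $\|\zeta\|_\infty\le2H\delta\xi$, which restores (12) for the new setting. At all times, $\zeta=O(\eta)$ and

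$$
a_j\in\{0,\alpha_j^{(1)},\alpha_j^{(2)}\}+\{-2N,\dots,2N\}, \tag{13}
$$

where $\alpha^{(1)}$ and $\alpha^{(2)}$ are the vectors of Lemma 7 for $\delta_1$ and $\delta_2$.

*Step 4: eigenvalues on the unit circle.* Suppose that $A_c$ is present, with size $r_c$. Let $g(k)=\lfloor\log_R\eta(k)\rfloor$, and divide time into epochs of length $L$. In an epoch starting at $k_0$, put $\ell=R^{g(k_0)+8n+2}$.

At each time, we order one further pulse with amplitude in $\ell\{-2^n,\dots,2^n\}$. Its delay is a fixed $\Delta=O(\ln R)$ with $\|A_i^{-\Delta}\|\le R^{-8n-3}$ for $i=1,\dots,q$. Its effect on each $z_i$ is then $O(\eta/R)$, as used in Step 1. By Lemma 5, $\zeta_c=A_c^\Delta z_c$ obeys

$$
\zeta_c(k+1)=A_c\zeta_c(k)+B_ca(k)+O(R^{5n+1}\eta(k)). \tag{14}
$$

Suppose that $\|\zeta_c(k_0)\|\le R^2\ell$, which holds in the first epoch. By controllability and the Cayley–Hamilton theorem,

$$
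-\zeta_c(k_0)=\sum_{l=0}^{r_c-1}b_lA_c^{-l}B_c,\qquad I=\sum_{j=1}^{r_c}c_{j,\nu}A_c^{-j\nu},
$$

with $b_l=O(R^2\ell)$ and $|c_{j,\nu}|\le2^n$ for every $\nu\ge1$. Multiply these identities and average over $\nu=1,\dots,\lfloor L/r_c\rfloor-1$. Each power of $A_c^{-1}$ occurs at most $r_c^2$ times. We obtain

$$
-\zeta_c(k_0)=\sum_{t=0}^{L-1}A_c^{-t-1}B_c\bar a_t,\qquad \bar a_t=O(R^2\ell/L)=O(\ell/R).
$$

The real inputs $\bar a_t$ drive the error-free system to zero in one epoch.

We round them in controllable canonical form, as is standard for uniform input sets (Picasso and Bicchi, 2005). The deviation from the real-input trajectory is a shift register whose feedback coefficients have absolute sum at most $2^n-1$. Choose $a(k_0+t)\in\ell\mathbb Z$ so that each new entry has modulus at most $\ell/2$. Then $|a(k_0+t)-\bar a_t|\le2^{n-1}\ell$, so the amplitudes lie in the stated set.

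The error terms in (14) accumulate to $O(L^nR^{5n+1}\eta)=O(\ell)$. The epoch therefore ends with $\zeta_c=O(\ell)$. The next value of $\ell$ is at least $\ell/R$, so the starting bound holds again. During the epoch, $\zeta_c=O(L^nR^2\ell)=O(R^{11n+4}\eta)$.

*Step 5: robustness.* All delays are $O(\ln R)$, so $\eta$ changes by a factor $1-o(1)$ between ordering a pulse and applying it. Hence $u(k)=O(R^{8n+2}\eta(k))$. The stable block satisfies the same bound, since $2^{-1/L}\to1$. On the other blocks, $x-z$ is a sum of $O(\ln R)$ pending pulses, each multiplied by a matrix whose norm is bounded by a power of $\ln R$. With Steps 3 and 4, this gives

$$
\|x(k)\|\le R^{11n+5}\eta(k) \tag{15}
$$

for large $R$. The bound at time $k$ uses (9) only at earlier times. If $\|w(k)\|\le R^{-11n-6}\|x(k)\|$, then (9) and (15) hold for all $k$ by induction, and Lemma 2 applies. Since the admissible values of $\ln R$ have bounded gaps, we may take $\ln R=\ln(1/\varepsilon)/(11n+6)-O(1)$.

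*Step 6: counting the levels.* The input $u(k)$ contains at most one pulse from each channel and one pulse from Step 4. If a pulse due at time $k$ was ordered under the setting $(g,\omega)$, then

$$
\eta(k)\le R^{g-1-\omega/p}=O(\eta(k)).
$$

Hence $g(k)+1\le g\le g(k)+3$. The exponent of $R$ in (10) is $g$ or $g-1$, so it has four possible values relative to $g(k)$. By (13), after division by $R^{g(k)}$, each channel of block $i$ contributes one of at most $12(4N+1)\le252H^3\lambda_i$ fixed numbers. The pulse of Step 4 contributes one of at most $2(2^{n+1}+1)\le2^{n+3}$ fixed numbers. Let $\mathcal F$ be the set of all sums. Since $\prod_i\lambda_i^{r_i}=M$, it has the stated size. ∎

## 5 Coarsest quantization density

We now combine the two bounds. Let $C_n=(11n+7)2^{n+3}(252H^3)^n$.

**Theorem 9.** *Let $(A,B)$ be a stabilizable single-input pair with $M>1$. There are constants $C$ and $\varepsilon_0>0$, depending only on $(A,B)$, such that*

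$$
\frac{M}{5\ln(1/\varepsilon)}\le d^*(\mathcal B(A,\varepsilon))\le\frac{C_nM}{\ln(1/\varepsilon)}\qquad\text{for }0<\varepsilon\le2\varepsilon_0 .
$$

*Moreover, every data set with $\operatorname{rank}X_-=n$ and $0<\varepsilon_{\rm in}\le\varepsilon_{\rm out}\le\varepsilon_0$ satisfies*

$$
\frac{\lceil M\rceil-1}{\ln(C/\varepsilon_{\rm in}^2)}\le d^*(\Sigma)\le\frac{C_nM}{\ln(1/(2\varepsilon_{\rm out}))}.
$$

**Proof.** Each nonzero element of $\mathcal F$ generates one level per factor $R$. The set in Theorem 8 therefore has density at most $\#\mathcal F/\ln R$, which gives the first upper bound. The first lower bound follows from Theorem 4, since $\lceil M\rceil-1\ge M/2$ and $\ln(C/\varepsilon^2)\le\frac52\ln(1/\varepsilon)$ for small $\varepsilon$.

For the data set, $\|\hat A-A\|\le\varepsilon_{\rm out}$ gives $\hat A\in\mathcal N$ when $\varepsilon_0$ is small. The remaining bounds follow from (2), Theorem 4 and the first upper bound. ∎

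For example, let $\Phi_{11}=T\bar w^2I$, $\Phi_{12}=0$ and $\Phi_{22}=-I$. Suppose that $WW^\top\le\Phi_{11}/2$, and that the eigenvalues of $X_-X_-^\top/T$ stay between two positive constants. Then $\Phi_{11}/2\le\Theta\le\Phi_{11}$, so both radii are of order $\bar w$. As the noise level $\bar w$ tends to zero, $d^*(\Sigma)$ is of order $M/\ln(1/\bar w)$. In contrast, the Elia–Mitter bound keeps the density of every quadratic design at or above $2/\ln\frac{M+1}{M-1}$.

## 6 Coarsest logarithmic quantizer

Theorem 4 shows that $\rho^*$ cannot decrease faster than a power of $\varepsilon$. In this section, we show that it does decrease polynomially for generic systems.

A logarithmic set has no mantissa, so we encode the mantissa in the choice of the time slot. Different orders may then compete for the same slot. We resolve this by giving each value many representations, as in codes for write-once memories (Rivest and Shamir, 1982).

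**Theorem 10.** *Suppose that $A$ has no eigenvalue on the unit circle and that its unstable eigenvalues are simple. Then there is $\mu>0$ such that $\rho^*(\mathcal B(A,\varepsilon))\le\varepsilon^\mu$ for all sufficiently small $\varepsilon$.*

**Proof.** Choose coordinates in which each $G_i=A_i/\lambda_i$ is orthogonal. Let $r=\sum_ir_i$, and assign to block $i$ its own $r_i$ consecutive channel numbers $\nu\in\{0,\dots,r-1\}$. The corresponding vectors $A_i^{-\nu}B_i$ form a basis.

Let $J\ge100$ be a constant to be chosen. Apply the recurrence property to the numbers $1/(r\ln\lambda_i)$ and $\vartheta/(2\pi\ln\lambda_i)$, where $\vartheta$ runs over the eigenangles of $G_i$, and put $\ln R=t+1/J$. This gives bases $R$, with bounded gaps in $\ln R$, and multiples $p_i$ of $r$ such that

$$
\|e^{-1/J}RA_i^{-p_i}-I\|\le J^{-2}.
$$

In particular, $1<R/\lambda_i^{p_i}\le e$, and

$$
\|R^jA_i^{-jp_i}-e^{j/J}I\|\le C_0/J\qquad\text{for }0\le j\le2J, \tag{16}
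$$

with an absolute constant $C_0$. Take $D=2J+3$ in Lemma 5, define $\eta$ by (8), and assume (9).

Fix a block, and drop its index from $\lambda_i,p_i,\sigma_i,G_i$. It orders pulses only at the *active* times

$$
k=lp+rt,\qquad 0\le t<p/r,\quad t\equiv l\pmod{30}.
$$

Time zero is active, and successive active times are at most $60r$ apart. Along any residue class modulo $p$, at most one of every 30 consecutive times is active.

At an active time, choose $g\in\mathbb Z$ and a multiple $s\in[0,p)$ of $r$ so that $\xi=R^g\lambda^{-t_i-p-s}$ is the smallest number of this form that is at least $\sigma\eta(k)$. Consecutive numbers of this form have ratios in $[\lambda^r,e\lambda^r]$. Thus $\xi\le e\lambda^r\sigma\eta(k)$. For large $R$, the pair $(g,s)$ changes at most once in any $(2J+1)p$ consecutive steps.

Channel $\nu$ has $2J+1$ candidate pulses, with amplitudes $\pm R^{g+j}$ and delays $t_i+p+s+\nu+jp$ for $0\le j\le2J$. They satisfy the hypotheses of Lemma 5. By (16), their effects on $z_i$ are

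$$
\pm\xi e^{j/J}G^{-t_i-p-s}A_i^{-\nu}B_i,
$$

up to an error of at most $C_0\|B_i\|\xi/J$.

Choose $c_*>0$, independent of $J$ and $R$, so small that $\|z_i(k)\|\le c_*\sigma\eta(k)$ implies

$$
-A_iz_i(k)=\xi\sum_\nu y_\nu G^{-t_i-p-s}A_i^{-\nu}B_i,\qquad |y_\nu|\le1.
$$

For each $0\le j<J$, put $j'=\lfloor J\ln(e^{j/J}+|y_\nu|)\rfloor+1$. Then $j<j'\le2J$, and $e^{j'/J}-e^{j/J}$ is within $e^2/J$ of $|y_\nu|$. The two candidates $j$ and $j'$, with suitable opposite signs, therefore approximate the required term. The function inside the floor has slope at least $1/2$ in $j$, so $j\mapsto j'$ is at most two-to-one. Hence each occupied slot excludes at most three of the $J$ pairs.

We now count the occupied candidate slots. Pulses of channel $\nu$ are due at times congruent to $\nu$ modulo $r$, so different channels never compete. An earlier order of the same channel, at time $k'$ and with shift $s'$, can occupy a candidate slot only if

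$$
k-k'<(2J+1)p,\qquad k'+s'\equiv k+s\pmod p .
$$

There are at most two values of $s'$, and each order occupies two slots. At most $4((2J+1)/30+1)<J/3$ candidates are therefore occupied. A free pair exists, and we order it.

By Lemma 5 and (9), it follows that $\|z_i(k+1)\|\le(C'/J+o(1))\sigma\eta(k)$, where $C'$ does not depend on $J$. Up to the next active time, $\|z_i\|\le(\lambda^{60r}C'/J+o(1))\sigma\eta$. Choosing first $J$ and then $R$ large restores the bound $c_*\sigma\eta$ for every block. This bound also holds at time zero.

At most one pulse is due at any time, so $u(k)\in\mathcal U_{1/R}$. As in Step 5 of Theorem 8, we obtain $\|x(k)\|\le R^{Dn+1}\eta(k)$, and (9) holds whenever $\|w(k)\|\le R^{-Dn-2}\|x(k)\|$. The theorem follows with $\mu=1/(Dn+3)$. ∎

By Theorem 4, the exponent cannot exceed $1/m$. It must therefore tend to zero as $M$ grows, and a bound linear in $\varepsilon$ is impossible when $M>5$. Under fast sampling, the linear bound does hold.

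**Theorem 11.** *Let $(A_0,B_0)$ be a stabilizable single-input continuous-time pair, where $A_0$ is unstable and has no eigenvalue on the imaginary axis. Let $A=e^{hA_0}$ and $B=\int_0^he^{tA_0}B_0\,dt$. For each sufficiently small $h>0$, there is $C$ such that*

$$
\varepsilon/C\le\rho^*(\mathcal B(A,\varepsilon))\le C\varepsilon
$$

*for all sufficiently small $\varepsilon$.*

**Proof.** For small $h$, the pair $(A,B)$ is stabilizable and $1<M\le3$. The lower bound follows from Theorem 4.

For the upper bound, split the state into its unstable part $y$ and its stable part $x_s$. Group time into periods of $2\lfloor1/h\rfloor$ steps. Without disturbances, one period maps $y$ to $\bar Fy+v_1+v_2$, where $v_1$ and $v_2$ come from the inputs in its two halves. The matrix $\bar F$ stays bounded as $h\to0$.

Each $v_j$ has the form $\sum_kb_ku(k)$. The vectors $b_k$ have norm $O(h)$ and total variation $O(h)$, and $h^{-1}\sum_kb_kb_k^\top$ tends to a positive definite Gramian. Hence real inputs in $[-1,1]$ produce every $v_j$ in a ball whose radius does not depend on $h$. Round the partial sums of these inputs by $s\mapsto\lfloor s+\frac12\rfloor$, as in sigma-delta modulation. The new inputs lie in $\{0,\pm1\}$, and summation by parts shows that $v_j$ changes by $O(h)$.

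For small $h$, there is thus a ball $\Omega$ centered at zero with the following property: inputs in $\{0,\pm1\}$ on either half alone drive every $y\in2\Omega$ into $\Omega$ in one period. Fix such an $h$.

The controller works in stages. A stage starts with $y\in2\ell\Omega$ and $\|x_s\|\le C_1\ell$, where $\ell$ is a power of $\rho$ and $C_1$ is chosen below. Assume for now that $\|w\|\le c\rho\ell$, with $c\le1$ so small that the disturbances of one period move $y$ by an element of $\rho\ell\Omega$.

Using the levels $\{0,\pm\ell\}$ in the first halves, compute a disturbance-free orbit $\hat y(t)\in2\ell\Omega$ from the current state, where $t$ counts periods. Choose $K$ with $\bar F^{-K}\Omega\subset\rho\Omega$, and put

$$
\bar y(t)=\hat y(t)-\bar F^{t-K}\hat y(K),\qquad0\le t\le K .
$$

This is an orbit for the same inputs. It ends at zero, and it is $O(\ell)$ uniformly in $K$. Apply these inputs, and continue both them and $\bar y$ by zero afterwards. The difference $y-\bar y$ starts in $2\rho\ell\Omega$. Feedback with the levels $\{0,\pm\rho\ell\}$ in the second halves returns it to $2\rho\ell\Omega$ at the end of every period.

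After $K$ periods, all inputs and disturbances are bounded by $\rho\ell$. Their contribution to $x_s$ is at most $C_2\rho\ell$, where $C_2$ depends only on $(A,B)$. Take $C_1=2C_2$. After a further number of periods independent of $\ell$, we have $y\in2\rho\ell\Omega$ and $\|x_s\|\le C_1\rho\ell$. The next stage starts with $\rho\ell$ in place of $\ell$.

Throughout a stage, $\|x\|\le C_3\ell$ with $C_3$ independent of $\rho$. The assumed bound on $w$ therefore holds by induction if $\rho\ge C_3\varepsilon/c$. All stages have the same length, and the first can start with $\ell=O(\|x(0)\|/\rho)$. The convergence is thus exponential, and Lemma 2 applies. ∎

By (2), the upper bounds of Theorems 10 and 11 hold for sufficiently accurate data with $\varepsilon=2\varepsilon_{\rm out}$.

## 7 Numerical example

We illustrate the linear law with explicit constants. Let $A=3/2$, $B=1$ and $\Sigma=[3/2-\varepsilon,3/2+\varepsilon]$, with $\varepsilon\le1/100$. Every quadratic design needs $\rho\ge1/5$.

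Take $\rho=20\varepsilon$, and use the controller in the proof of Theorem 11 with periods of two steps. A stage starts with $|x|\le2\ell/3$. Rounding with the levels $\{0,\pm\ell\}$ at even times keeps $|\hat y|$ at most $3\ell/4$ at even times and $\ell/2$ at odd times. It follows that $|\bar y|\le13\ell/12$.

If $|w|\le\rho\ell/15$, rounding with the levels $\{0,\pm\rho\ell\}$ at odd times keeps $|x-\bar y|$ at most $2\rho\ell/3$ at even times and $16\rho\ell/15$ at odd times. Then $|x|\le4\ell/3$, and so $\varepsilon|x|\le\rho\ell/15$, as assumed. For the converse, apply (4) with $c_0=1$, $c_1=2/7$ and $\theta=2/3$. We obtain

$$
\varepsilon/7\le\rho^*(\Sigma)\le20\varepsilon .
$$

For $\varepsilon=10^{-4}$, consecutive levels may differ by a factor of 500, whereas a quadratic design allows at most a factor of 5.

## 8 Conclusion

In this paper, we have determined the coarsest quantization density for single-input systems under small uncertainty in the state matrix, up to a factor that depends only on the dimension. We have also obtained power-law bounds for logarithmic quantizers, which match for fast-sampled plants without imaginary-axis poles.

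Our controllers are discontinuous and use exact state measurements. They converge slowly, and their transients may be polynomially large in $1/\varepsilon$. It would be useful to find the best density under a prescribed overshoot or decay rate. The constant $C_n=2^{O(n^3)}$ is probably far from optimal, and the exact exponent of $\rho^*$ for strongly unstable systems remains open.
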